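# Attention Heads Can Add, at a Price: The Exact Representation Cost of Multi-Head SLALOM

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax attention head computes a weighted average. Leemann et al. (2024) used this fact to show that transformers cannot represent additive models, and proposed the one-head surrogate SLALOM in their place. We ask what a *sum* of such heads can represent, and at what price. The price of a function is the least total range of values needed to represent it, with no limit on the number of heads. For inputs obtained by removing tokens we give an exact formula: interpolate the function on each downward-closed family of removals, extrapolate to the empty input, and take the spread of the results. Two minimum cuts compute this number. Detecting that some one of $n$ tokens is present has price $1$, while detecting that all are present has price $\binom n{\lfloor n/2\rfloor}$. We also determine, up to a constant in the exponent, the price of approximating every symmetric Boolean function. Finally, we return to additive models. One [CLS] token makes them representable, but counting to $C$ then takes $C$ heads and has a price that we find exactly, asymptotic to $\frac{16}{9\pi}C^3$. A small constant error lowers the price to $\Theta(C\log^2C)$, and positional embeddings lower it to $C$.

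## 1 Introduction

Explanation methods such as LIME (Ribeiro et al., 2016) and SHAP (Lundberg & Lee, 2017) remove tokens from an input and summarize the model's responses with an additive surrogate. Leemann et al. (2024) observed a mismatch between these surrogates and attention. Without positional embeddings, a transformer gives the same output on $[\tau]$ and $[\tau,\tau]$, whereas an additive model counts the repetition. Their Softmax-Linked Additive Log Odds Model (SLALOM) follows the architecture by giving each token an importance and a value and returning the softmax-weighted mean of the values.

A SLALOM is one head, and a layer has many. We will see that sums of SLALOMs can match any function on a finite set of inputs, provided no two inputs have proportional token counts. Representability alone thus says little about which behaviors suit attention. The heads may, however, have to produce enormous values that almost cancel. This suggests a quantitative question:

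> *How large must the values of an attention layer be to produce a given behavior, and in particular an additive one?*

In this work we answer the question exactly for arbitrary behavior under token removal. We then treat additive models on sequences with repeated words (Table 1). Our contributions are:

1. We prove a min–max formula for the price of every function under token removal (Theorem 4.1). It yields short certificates that no layer of a given cost reproduces the function, and it makes fitting a multi-head surrogate a convex problem.
2. We determine the exponential order of the price of approximating each symmetric Boolean function (Theorem 4.4).
3. We find the exact price of counting with a [CLS] token, and the order of the price of every additive model at every accuracy (Theorems 5.1 and 5.2).

| Architecture | Error | Price of counting to $C$ |
|---|---|---|
| No [CLS], no positions | $0$ | $\infty$ for $C\ge2$ (Leemann et al., 2024) |
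| [CLS], no positions | $0$ | $\kappa_C\sim\frac{16}{9\pi}C^3$ |
| [CLS], no positions | $\varepsilon C$ | $\Theta(C\min\{C,\log\frac1\varepsilon\}^2)$ |
| [CLS] and positions | $0$ | $C$ |

**Table 1: The price of the simplest additive model.** All lower bounds allow any number of heads.

## 2 Related Work

**Expressivity of one attention layer.** Recent work measures a layer by its number of heads. Rajaraman et al. (2026) show that $k$-bit parity needs exactly $k$ heads, and that $2^n$ heads compute every Boolean function. Hsu & Xu (2026) characterize the head count of symmetric functions by threshold degree. These results concern the sign of the output on bit strings and leave the size of the values free. We borrow their device of treating heads as partial fractions. Raikova (2026) describes the convex hull of the attention tables of scalar heads on one fixed input, where the query varies and the keys are all present.

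**Counting.** It is known that token averages lose counts (Barbero et al., 2024) and that a start token exposes the reciprocal of the length (Kazemnejad et al., 2023). Yehudai et al. (2024) bound the width of a feed-forward network that inverts this reciprocal. Shaffy et al. (2026) study norm scaling for counting with one attention sublayer. In our setting the heads perform the inversion themselves.

**Representation costs.** Our question is modeled on the function-space description of bounded-norm ReLU networks of unlimited width (Savarese et al., 2019; Ongie et al., 2020).

**Random utility and approximation theory.** Softmax choice is a mixture of rankings (Block & Marschak, 1960), and mixtures of rankings are flows on the subset lattice (Fiorini, 2004). Kono et al. (2023) use flow feasibility to test such models on incomplete data. In our problem the values also vary from one ranking to the next, which leads to a pair of flows. The dual of our formula is closely related to the splitting of a game into two monotone games (Aumann & Shapley, 1974). Theorem 4.4 uses the degree bound of Paturi (1992), and its upper bound is in the spirit of the conjunction-norm estimates of Sherstov (2018). Theorem 5.1 uses the classical Chebyshev–Markov rational functions (see Borwein & Erdélyi, 1995).

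To our knowledge, no exact formula for the representation cost of multi-head softmax attention has been given before.

## 3 Preliminaries

### 3.1 Inputs and attention layers

Let $N$ be a finite set of tokens. A token is a word or, in a model with positional information, a word–position pair. An input is a nonzero count vector $x\in\mathbb N_0^N$. A *head* is a SLALOM with importances $s\in\mathbb R^N$ and values $v\in\mathbb R^N$:
$$h_{s,v}(x)=\frac{\sum_i x_ie^{s_i}v_i}{\sum_i x_ie^{s_i}}.$$
A *layer* is a finite sum $G=b+\sum_{j=1}^Hh_{s^j,v^j}$ with $b\in\mathbb R$. Its *cost* is $\sum_j\operatorname{osc}(v^j)$, where $\operatorname{osc}$ denotes maximum minus minimum.

This describes the log odds of one attention layer with a linear classifier, read at a fixed query token. There $v^j_i=\langle u_j,e_i\rangle$, where $e_i$ is the embedding of token $i$ and $u_j$ combines the value, output and classifier weights of head $j$. If $\|e_i\|\le1$, the cost is at most $2\sum_j\|u_j\|$. A lower bound on cost is therefore a lower bound on weights, for every embedding dimension and all query–key matrices.

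A *hard head* $h_{\pi,v}$ returns the value of the first present token in an ordering $\pi$ of $N$. It is the limit of heads with $s_{\pi_j}=-\beta j$ as $\beta\to\infty$.

### 3.2 The price of a function

Fix a finite set $\mathcal X$ of inputs. The *price* $\|F\|$ of $F:\mathcal X\to\mathbb R$ is the infimum of the costs of layers that equal $F$ on $\mathcal X$. The price at error $\eta$ is
$$\|F\|_\eta=\inf\{\|G\|:\max_{\mathcal X}|G-F|\le\eta\}.$$

**Proposition 3.1** (Proportional inputs are the only obstruction). *Suppose no two inputs in $\mathcal X$ are proportional. Then the price is a finite seminorm on $\mathbb R^{\mathcal X}$, and $\|F\|\ge\operatorname{osc}F$. A pointwise limit of layers of cost at most $B$ has price at most $B$.*

We may thus use hard heads in constructions: the result is still represented exactly by softmax heads, at an arbitrarily small extra cost. Appendix A contains full proofs of all statements.

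## 4 Analysis

Consider a fixed input with token set $N$, from which we remove tokens by masking. A *down-set* is a nonempty family of sets that is closed under taking subsets. Let $\mathcal R$ be any down-set of permitted removals with $N\notin\mathcal R$. For instance, $\mathcal R$ may consist of all sets that spare [CLS], or of all sets of at most $K<|N|$ tokens, as in the fitting routine SLALOM-fidel. We write $F(R)$ for the output after removing $R\in\mathcal R$.

The Möbius coefficients of $F$ are defined by
$$c_T=\sum_{R\subseteq T}(-1)^{|T\setminus R|}F(R),\qquad\text{equivalently}\qquad F(R)=\sum_{T\subseteq R}c_T .$$
For a down-set $\mathcal D\subseteq\mathcal R$, put
$$E_F(\mathcal D)=\sum_{T\in\mathcal D}c_T .$$
Exactly one surrogate with interaction terms indexed by $\mathcal D$ matches $F$ on $\mathcal D$, and $E_F(\mathcal D)$ is its prediction when everything is removed. If $\mathcal D$ consists of the subsets of $R$, then $E_F(\mathcal D)=F(R)$. Other down-sets give true extrapolations.

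### 4.1 The price is the spread of the extrapolations

**Theorem 4.1** (Exact price under token removal). *For every $F:\mathcal R\to\mathbb R$,*
$$\|F\|=\max_{\mathcal D}E_F(\mathcal D)-\min_{\mathcal D}E_F(\mathcal D),$$
*where $\mathcal D$ ranges over the down-sets contained in $\mathcal R$.*

*Proof sketch.* Every extrapolation of a hard head is one of its values, and a softmax head is a mixture of hard heads. This gives the lower bound. For the upper bound we route $c$ and $-c$ as two separate flows through the subset lattice. Their sum splits into paths, which supply the orderings, and the share of the first flow on each arc supplies the values. ∎

With two removable tokens and a fixed [CLS], for example, the price is the spread of five numbers: the four outputs and $F(\{1\})+F(\{2\})-F(\emptyset)$. In general, two down-sets suffice to certify that a behavior is beyond every layer of a given cost.

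**Corollary 4.2** (Prices and optimal surrogates are computable). *The price can be computed by two minimum cuts in graphs with $|\mathcal R|+2$ vertices. The set $\{G:\|G\|\le B\}$ is a projection of a polyhedron with $O(|N||\mathcal R|)$ variables and constraints.*

Finding the best least-squares surrogate of price at most $B$ is therefore a convex quadratic program. Its size is polynomial in $|N|$ when at most a fixed number of tokens is removed.

### 4.2 Attention detects some token cheaply, but not all tokens

For the rest of this section, $N=[n]\cup\{\mathrm{cls}\}$ and $\mathcal R=2^{[n]}$. Let OR and AND indicate that at least one, respectively all, of the $n$ tokens remain.

**Corollary 4.3** (Explicit prices).

*(a) We have $\|F\|\ge\sum_i|F(\{i\})-F(\emptyset)|$, with equality if $F$ is additive.*

*(b) If $F(R)$ depends only on $|R|$, write $c_j$ for $c_T$ with $|T|=j$. Then $\|F\|=\operatorname{osc}_{0\le k\le n}\sum_{j\le k}\binom njc_j$.*

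*(c) We have $\|\mathrm{OR}\|=1$ and $\|\mathrm{AND}\|=\binom n{\lfloor n/2\rfloor}$.*

By (a), when heads can tell the tokens apart, no function is cheaper than the additive model with the same leave-one-out scores. The gap in (c) shrinks under approximation but does not close.

**Theorem 4.4** (Approximating symmetric functions). *Let $F(R)=f(n-|R|)$ for a nonconstant $f:\{0,\dots,n\}\to\{0,1\}$, and let*
$$\Gamma=\max\Big\{k\sqrt{(n-k+1)/n}\;:\;f(k)\ne f(k-1)\Big\}.$$
*Then $\log(1+\|F\|_{1/3})=\Theta(\Gamma)$, with absolute constants.*

*Proof sketch.* As long as a quarter of the tokens remain, a symmetric function of price $B$ is close to a polynomial of degree $O(\log(2+B))$, so Paturi's bound applies. Conversely, for $0\le z\le1$ the function $z^{n-|R|}$ has price at most $1$, and we approximate $f$ by polynomials in such functions. ∎

Approximating AND thus has price $e^{\Theta(\sqrt n)}$, and approximating majority or parity has price $e^{\Theta(n)}$. For $k\le n/2$, the statement "at least $k$ tokens remain" has approximate price $e^{\Theta(k)}-1$, however large $n$ is.

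## 5 The Price of Additive Models

Corollary 4.3(a) relies on heads that distinguish the tokens. We now return to the setting of Leemann et al. (2024), where copies of a word are indistinguishable, and make one change: every input contains a single [CLS] token.

Let $N=\mathcal V\cup\{\mathrm{cls}\}$ for a vocabulary $\mathcal V$. The inputs are all $x$ with $x_{\mathrm{cls}}=1$ and $|x|:=\sum_{\tau\in\mathcal V}x_\tau\le C$. The additive model is $F_w(x)=\sum_\tau w_\tau x_\tau$, where $w\ne0$ and $w_{\mathrm{cls}}=0$. Since $w$ has a zero entry, $\|w\|_\infty\le\operatorname{osc}(w)\le2\|w\|_\infty$.

### 5.1 A [CLS] token makes additivity possible at a cubic price

Define $L>C$ and $\kappa_C$ by
$$\sum_{m=1}^C\arcsin\sqrt{m/L}=\frac\pi4,\qquad \kappa_C=\sum_{m=1}^C\sqrt{m(L-m)} .$$

**Theorem 5.1** (Exact additivity). *Every layer equal to $F_w$ has at least $C$ heads, and*
$$\kappa_C\|w\|_\infty\le\|F_w\|\le\kappa_C\operatorname{osc}(w).$$
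*The two bounds coincide when the weights share a sign, and the upper bound is approached with $C$ heads. Moreover, $\kappa_C\sim\frac{16}{9\pi}C^3$.*

*Proof sketch.* On $m$ copies of a word, a head is an affine function of $m/(m+t)$ for some $t>0$. The dual problem asks for an extremal bounded rational function of $t$ with poles at $-1,\dots,-C$. A shifted Chebyshev–Markov function solves it, and its extrema locate the optimal heads. ∎

For $C=2$ we have $L=10$ and $\kappa_2=7$. The optimal representation is $m=6\frac m{m+2}-\mathbf 1[m\ge1]$ for $m=0,1,2$.

### 5.2 Small errors and positional embeddings lower the price

**Theorem 5.2** (Approximate additivity). *For $0<\varepsilon\le1/4$ and $\eta=\varepsilon C\|w\|_\infty$,*
$$\|F_w\|_\eta=\Theta\big(\|w\|_\infty\,C\min\{C,\log(1/\varepsilon)\}^2\big),$$
*with absolute constants. The upper bound needs only $O(\min\{C,\log(1/\varepsilon)\})$ heads.*

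**Proposition 5.3** (Positions give the least possible price). *If the tokens are word–position pairs together with [CLS], the price of $F_w$ on sequences of at most $C$ words is $C\operatorname{osc}(w)$. This remains true if importances may depend only on positions and values only on words.*

Leemann et al. (2024, Appendix C.2) treat [CLS] as an ordinary token and argue informally that positional embeddings can be neglected. Their formal result is unaffected, but for representation both features matter.

## 6 Discussion and Conclusion

We measured how well a behavior suits attention by the size of the values that produce it. Under token removal this quantity has an exact combinatorial formula. Additive behavior is cheap when heads can distinguish positions, and its price grows cubically when they must count identical words exactly. Conjunctions are expensive even with positions.

Our results have limits. They concern one attention layer with a linear readout, and a nonlinear feed-forward block or further layers can evade the lower bounds. A price that exceeds the cost of a model's attention layer therefore shows that such components contribute to the observed behavior. The optimal constructions may need arbitrarily sharp attention. For weights of both signs, Theorem 5.1 leaves a gap of at most a factor of two. We make no claim about which functions training finds.

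## A Proofs

We use four published results.

- **Flows** (Gale, 1957). In a finite directed graph with vertex supplies summing to zero, a nonnegative flow with these net outflows exists if and only if every vertex set with no entering arc has nonnegative total supply.
- **Closures** (Picard, 1976). Maximizing total vertex weight over the sets with no entering arc reduces to one minimum cut, after adding a source and a sink.
- **Jackson's theorem** (see Rivlin, 1969). An even, $2\pi$-periodic, $\Lambda$-Lipschitz function is uniformly within $O(\Lambda/D)$ of a cosine polynomial of degree $D$.
- **Degree bound** (Paturi, 1992). If $g:\{0,\dots,n\}\to\{0,1\}$ has $g(d)\ne g(d+1)$, every polynomial within $2/5$ of $g$ on $\{0,\dots,n\}$ has degree $\Omega(\sqrt{n\min\{d+1,n-d\}})$. The usual error $1/3$ is reached from $2/5$ by composing with a fixed polynomial.

We write $\mathsf T_k$ for the Chebyshev polynomial of degree $k$.

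### A.1 Proof of Proposition 3.1

Rescaling values and concatenating layers show that the price is a finite seminorm on the linear span of the heads. This span is finite-dimensional, so it is closed and the seminorm is continuous on it. The claim about limits follows. The same argument applies to any family of heads that is closed under rescaling the values. The inequality $\|F\|\ge\operatorname{osc}F$ holds because a head takes values in $[\min v,\max v]$.

It remains to show that the heads span $\mathbb R^{\mathcal X}$. Suppose $\sum_x\lambda_xh_{s,v}(x)=0$ for all $s,v$. Setting $a_i=e^{s_i}$ and varying $v$ gives $\sum_x\lambda_x\,x/\langle a,x\rangle=0$. Hence
$$\sum_x\lambda_x\,x\prod_{y\in\mathcal X\setminus\{x\}}\langle a,y\rangle=0$$
for all positive $a$, and therefore for all real $a$. The hyperplanes $x^\perp$ are distinct, so for each $x$ we can choose $a$ in $x^\perp$ and in none of the others. This gives $\lambda_x=0$. ∎

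### A.2 Proof of Theorem 4.1 and Corollary 4.2

Let $E_{\max}$ and $E_{\min}$ be the extreme values of $E_F$.

**Lower bound.** For a hard head, let $P_j$ be the set of the first $j$ tokens of $\pi$, and let $u_j=v_{\pi_j}$. For $R\ne N$,
$$h_{\pi,v}(R)=u_1+\sum_{j=1}^{|N|-1}(u_{j+1}-u_j)\,\mathbf 1[P_j\subseteq R].\tag{1}$$
Its Möbius coefficients are thus $u_1$ at $\emptyset$, $u_{j+1}-u_j$ at each $P_j\in\mathcal R$ with $j\ge1$, and zero elsewhere. A down-set $\mathcal D\subseteq\mathcal R$ contains $P_0,\dots,P_k$ and no later prefix, for some $k<|N|$. The extrapolation along $\mathcal D$ therefore telescopes to $u_{k+1}$.

Now order the tokens by independent exponential clocks with rates $e^{s_i}$. Token $i\notin R$ comes first among the remaining tokens with probability $e^{s_i}/\sum_{l\notin R}e^{s_l}$. Hence $h_{s,v}=\mathbb E_\pi h_{\pi,v}$ on all of $\mathcal R$, and by linearity every extrapolation of $h_{s,v}$ lies in $[\min v,\max v]$. Summing over heads shows that any layer equal to $F$ costs at least $E_{\max}-E_{\min}$.

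**Upper bound.** Form a directed graph on $\mathcal R\cup\{\top\}$. It has an arc $T\to T\cup\{i\}$ whenever $i\notin T$ and both sets lie in $\mathcal R$, and an arc $T\to\top$ for every $T\in\mathcal R$. A *flow pair* for $F$ consists of nonnegative flows $\varphi^+$ and $\varphi^-$ whose net outflows at each nonempty $T\in\mathcal R$ are $c_T$ and $-c_T$, respectively. Its *size* is the outflow of $\varphi^++\varphi^-$ from $\emptyset$.

*Step 1: there is a flow pair of size $E_{\max}-E_{\min}$.* For $\varphi^+$, place the supply $c_\emptyset-E_{\min}$ at $\emptyset$, the supply $c_T$ at each nonempty $T$, and the balancing amount at $\top$. The vertex sets with no entering arc are the empty set, the whole graph, and the down-sets $\mathcal D\subseteq\mathcal R$. The total supply of $\mathcal D$ is $E_F(\mathcal D)-E_{\min}\ge0$, so $\varphi^+$ exists by Gale's theorem. The same argument for $-F$ gives $\varphi^-$, with supply $E_{\max}-c_\emptyset$ at $\emptyset$. The two supplies at $\emptyset$ add up to the claimed size.

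*Step 2: a flow pair of size $B$ gives $\|F\|\le B$.* The flow $\varphi=\varphi^++\varphi^-$ is conserved at every nonempty $T$, and the graph is acyclic. So $\varphi$ decomposes into paths from $\emptyset$ to $\top$ with positive weights summing to $B$. On each arc $e$ with $\varphi_e>0$, set $u_e=\varphi^+_e/\varphi_e\in[0,1]$.

Consider a path $\emptyset=P_0\to\dots\to P_k\to\top$ with arcs $e_1,\dots,e_{k+1}$. Its hard head first lists the tokens in the order in which the path adds them, and gives the $j$-th the value $u_{e_j}$. All other tokens follow with the value $u_{e_{k+1}}$. There is at least one such token, because $P_k\ne N$. This head costs at most $1$. By (1), its coefficient at $P_j$ is $u_{e_{j+1}}-u_{e_j}$ for $1\le j\le k$, and its coefficients at all other nonempty sets vanish.

Add these heads with the path weights. The sum costs at most $B$, and its coefficient at a nonempty $T$ is
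$$\sum_{e\text{ leaving }T}\varphi_eu_e-\sum_{e\text{ entering }T}\varphi_eu_e=c_T ,$$
because $\varphi_eu_e=\varphi_e^+$. It therefore differs from $F$ by a constant, and Proposition 3.1 gives $\|F\|\le B$. This proves the theorem.

**The corollary.** Computing $E_{\max}$ and $E_{\min}$ amounts to two closure problems on $\mathcal R$. We give $\emptyset$ weight zero, so that admitting the empty family changes nothing, and add $c_\emptyset$ afterwards. By the theorem and Steps 1 and 2, $\|G\|\le B$ holds exactly when $G$ has a flow pair of size at most $B$. This is a linear system of the stated size. ∎

### A.3 Proof of Corollary 4.3

(a) Compare the down-set consisting of $\emptyset$ and the singletons with positive coefficient to the one consisting of $\emptyset$ and the singletons with negative coefficient. Their extrapolations differ by $\sum_i|c_{\{i\}}|$. If $F$ is additive, all higher coefficients vanish and these two down-sets are extremal.

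(b) We have $E_F(\mathcal D\cup\mathcal D')+E_F(\mathcal D\cap\mathcal D')=E_F(\mathcal D)+E_F(\mathcal D')$, so a union of maximizers is a maximizer. The union of all maximizers is invariant under permutations, and so has the form $\{T:|T|\le k\}$. The same holds for minimizers.

(c) For OR the partial sums are $1,\dots,1,0$. For AND we have $c_j=(-1)^j$, and the partial sums are $(-1)^k\binom{n-1}k$. By unimodality, their spread is $\max_k\big[\binom{n-1}k+\binom{n-1}{k+1}\big]=\binom n{\lfloor n/2\rfloor}$. ∎

### A.4 Proof of Theorem 4.4

Call $k$ a *jump* if $f(k)\ne f(k-1)$. Since $k(n-k+1)\ge n$, we have $\Gamma\ge1$.

**Lower bound.** Let $|G-F|\le1/3$ and put $B=\|G\|$, so that $B\ge1/3$. Let $k$ be a jump attaining $\Gamma$. If $k<8$ then $\Gamma<8$ and there is nothing to prove. If $k<n/2$, permanently remove all but $2k$ of the $n$ tokens. This does not increase the price, and it changes $k\sqrt{(n-k+1)/n}$ by a factor of at most $\sqrt2$. We may thus assume $k\ge n/2$ and $n\ge8$.

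Averaging over permutations increases neither the error nor the price, so we may take $G(R)=g(|R|)$. With $\gamma_j=\binom njc_j$ formed from the coefficients of $G$,
$$g(d)=\sum_j\gamma_j\binom dj\Big/\binom nj .$$
Corollary 4.3(b) gives $|\gamma_j|\le B$ for $j\ge1$. For integers $0\le d\le n'=\lfloor3n/4\rfloor$, the ratio of binomials is at most $(3/4)^j$. Truncating the sum at $D=\lceil\log_{4/3}(45B)\rceil$ thus changes $g(d)$ by at most $3B(3/4)^D\le1/15$.

We obtain a polynomial of degree at most $D$ within $2/5$ of $d\mapsto f(n-d)$ on $\{0,\dots,n'\}$. This function changes between $d_0=n-k$ and $d_0+1$, and $n'-d_0\ge n/8\ge(d_0+1)/8$. Paturi's bound gives $D=\Omega(\sqrt{n(n-k+1)})=\Omega(\Gamma)$. Finally, $D=O(\log(1+B))$ because $B\ge1/3$.

**Upper bound.** Write $m=n-|R|$ and fix $z\in(0,1)$. If a random set $T$ contains each of the $n$ tokens independently with probability $1-z$, then $z^m=\mathbb E\,\mathbf 1[T\subseteq R]$. Each indicator has price at most $1$ by Theorem 4.1, and hence so does $z^m$. Applying this to the powers of $z$ shows that, for a polynomial $p$, the price of $p(z^m)$ is at most the sum of the absolute coefficients of $p$.

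Let $A\in\{0,1/e\}$ satisfy $z^n\ge A$. For $\vartheta\in[0,\pi]$ put $y(\vartheta)=A+(1-A)\sin^2(\vartheta/2)$, so that $y'=\sqrt{(y-A)(1-y)}$. Define $\vartheta_m$ by $y(\vartheta_m)=z^m$.

*Claim.* Let $\Lambda\ge1$. Suppose $g:\{0,\dots,n\}\to[-1,1]$ has jumps of size at most $1$, and $\vartheta_{k-1}-\vartheta_k\ge1/\Lambda$ at each of its jumps $k$. Then $g(m)$ is within $1/6$ of a function of price $e^{O(\Lambda)}$.

To see this, interpolate the points $(\vartheta_m,g(m))$ linearly, continue by constants on the rest of $[0,\pi]$, and extend evenly and periodically. Jackson's theorem gives a cosine polynomial of degree $O(\Lambda)$ with error at most $1/6$. It is bounded by $7/6$, so its coefficients are bounded by $7/3$. Now $\cos\vartheta$ is an affine function of $y$ with absolute coefficient sum at most $6$. By the Chebyshev recurrence, $\cos j\vartheta=\mathsf T_j(\cos\vartheta)$ is a polynomial in $y$ with absolute coefficient sum at most $13^j$. This proves the claim.

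Split $f=g_1+g_2$ with $g_1(m)=f(\min\{m,\lfloor n/2\rfloor\})$. A constant part has price zero, so we treat each part only if it has a jump.

- For $g_1$, let $k_0\le n/2$ be its largest jump, so that $k_0\le\sqrt2\,\Gamma$. Take $z=e^{-1/k_0}$ and $A=0$. At each jump, $z^{k-1}-z^k\ge1/(ek_0)$. Since $y'\le1$, the claim applies with $\Lambda=ek_0$.
- For $g_2$, all jumps satisfy $k>n/2$. Take $z=e^{-1/n}$ and $A=1/e$. Then $z^{k-1}-z^k\ge1/(en)$, and $y'\le\sqrt{(n-k+1)/n}$ for $y\in[z^k,z^{k-1}]$. Thus $\vartheta_{k-1}-\vartheta_k\ge1/(e\sqrt{n(n-k+1)})\ge1/(2e\Gamma)$, and the claim applies with $\Lambda=2e\Gamma$.

Adding the two approximations gives error at most $1/3$ and price $e^{O(\Gamma)}$. ∎

### A.5 Proof of Theorem 5.1

The sum defining $L$ decreases continuously from at least $\pi/2$ at $L=C$ to $0$, so $L$ exists and is unique. Put $S=\sum_{m\le C}\sqrt m\sim\frac23C^{3/2}$. From $\arcsin u\ge u$ we get $\sqrt L\ge4S/\pi$, so $C/L\to0$. Hence $\sqrt L\sim4S/\pi$ and $\kappa_C\sim S\sqrt L\sim\frac{16}{9\pi}C^3$.

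**Number of heads.** Choose $\tau$ with $|w_\tau|=\|w\|_\infty$, and let $G(m)$ be the output of a layer on $m$ copies of $\tau$. Then
$$G(m)-G(0)=\sum_{j=1}^H\nu_j\frac m{m+t_j},\qquad t_j=e^{s^j_{\mathrm{cls}}-s^j_\tau},\quad \nu_j=v^j_\tau-v^j_{\mathrm{cls}} .$$
If $G=F_w$, then $w_\tau-\sum_j\nu_j/(m+t_j)$ vanishes at $m=1,\dots,C$. Clearing denominators gives a polynomial of degree exactly $H$ with $C$ roots, so $H\ge C$.

**Lower bound.** Let $M\subseteq[C]$, and let $r(t)=p(t)/\prod_{m\in M}(t+m)$ with $\deg p<|M|$. Partial fractions give
$$r(t)=\sum_{m\in M}\lambda_m\frac m{m+t},\qquad\sum_m\lambda_mm=\lim_{t\to\infty}t\,r(t).$$
If $|r|\le1$ on $(0,\infty)$, then $|\nu_j|\le\operatorname{osc}(v^j)$ implies
$$\operatorname{cost}(G)\ge\Big|\sum_j\nu_jr(t_j)\Big|=\Big|\sum_m\lambda_m\big(G(m)-G(0)\big)\Big|.\tag{2}$$

We take $M=[C]$ and
$$z_m(t)=\frac{m(1+L/t)}{L-m},\qquad\theta(t)=\sum_{m=1}^C\arctan\sqrt{z_m(t)},\qquad r=-\cos2\theta .$$
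The angle $\theta$ decreases from $C\pi/2$ at $t=0$ to $\sum_m\arcsin\sqrt{m/L}=\pi/4$ at $t=\infty$. Moreover,
$$r=-\frac{\operatorname{Re}\prod_m(1+i\sqrt{z_m})^2}{\prod_m(1+z_m)},\qquad1+z_m=\frac{L(t+m)}{(L-m)\,t}.$$
Each $\sqrt{z_m}$ is a constant multiple of $\sqrt{1+L/t}$, so the numerator is a polynomial of degree at most $C$ in $1/t$. Since $r(\infty)=0$, the function $r$ has the required form.

The derivative of $\arctan\sqrt{z_m}$ with respect to $a=1/t$ at $a=0$ is $\frac12\sqrt{m(L-m)}$. As $\sin2\theta(\infty)=1$, we get $\sum_m\lambda_mm=\lim t\,r(t)=\kappa_C$. By (2), a layer equal to $F_w$ costs at least $\kappa_C\|w\|_\infty$.

**Upper bound.** For distinct $t_1,\dots,t_k\ge0$ and a monic polynomial $q$ of degree $k$,
$$1-\sum_{j=1}^k\frac{\mu_j}{z+t_j}=\frac{q(z)}{\prod_j(z+t_j)},\qquad\mu_j=\frac{(-1)^kq(-t_j)}{\prod_{l\ne j}(t_j-t_l)}.\tag{3}$$
If $t_j>0$, the head with importance $\log t_j$ on [CLS], importance $0$ on all words, and values $\mu_jw$ outputs $\mu_jF_w(x)/(|x|+t_j)$. Together these heads output
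$$F_w(x)\Big(1-\frac{q(|x|)}{\prod_j(|x|+t_j)}\Big)\quad\text{at cost}\quad\operatorname{osc}(w)\sum_j|\mu_j|.\tag{4}$$
With $k=C$ and $q(z)=\prod_{m=1}^C(z-m)$, this equals $F_w$ on every input, for any distinct positive nodes.

Now choose $t_1>\dots>t_C=0$ with $\theta(t_j)=j\pi/2$. Then $r(t_j)=(-1)^{j-1}$, which is also the sign of $\mu_j$. Using (3) at $z=1,\dots,C$,
$$\sum_j|\mu_j|=\sum_j\mu_jr(t_j)=\sum_m\lambda_mm\sum_j\frac{\mu_j}{m+t_j}=\sum_m\lambda_mm=\kappa_C .$$
Replacing $t_C$ by a small positive number gives an exact layer with $C$ heads. The $\mu_j$ are continuous in the nodes, so its cost tends to $\kappa_C\operatorname{osc}(w)$ as $t_C\to0$. ∎

### A.6 Proof of Theorem 5.2

Normalize $\|w\|_\infty=1$.

**Upper bound.** Theorem 5.1 gives cost $O(C^3)$ with $C$ heads. For the other bound, use (4) with
$$k=\lceil\log_3(1/\varepsilon)\rceil,\qquad q(z)=z^k,\qquad \frac1{t_j}=a_j=\frac1{2C}\sin^2\frac{j\pi}{2k}.$$
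Since $t_j\ge2C$, the error is at most $C3^{-k}\le\varepsilon C$.

Let $\ell_0,\dots,\ell_k$ be the Lagrange basis for the nodes $0=a_0<a_1<\dots<a_k$. For $j\ge1$,
$$\ell_j'(0)=\frac{t_j^k}{\prod_{1\le l\le k,\;l\ne j}(t_j-t_l)}=\mu_j ,$$
which has sign $(-1)^{j-1}$. Also $\ell_0'(0)<0$. The polynomial $p(a)=-\mathsf T_k(1-4Ca)$ satisfies $p(a_j)=(-1)^{j-1}$ for $0\le j\le k$. Hence
$$\sum_{j\ge1}|\mu_j|\le\sum_{j\ge0}\ell_j'(0)p(a_j)=p'(0)=4Ck^2 ,$$
and the cost is at most $8Ck^2$.

**Lower bound.** Let $G$ have error at most $\varepsilon C$. For an integer $1\le k\le C/2$, put $d=\lfloor C/(2k)\rfloor\ge C/(4k)$ and $M=\{C,C-d,\dots,C-(k-1)d\}\subseteq[C/2,C]$. Define
$$Q(\sigma)=\frac1{2i}\Big[\prod_{m\in M}(\sigma+i\sqrt m)-\prod_{m\in M}(\sigma-i\sqrt m)\Big],$$
$$r(t)=\frac{Q(\sqrt t)^2}{\prod_{m\in M}(t+m)}=\sin^2\Big(\sum_{m\in M}\arctan\sqrt{m/t}\Big).$$
The polynomial $Q$ is real, is even or odd, and has degree $k-1$ with leading coefficient $\sum_M\sqrt m$. So (2) applies to $r$, and $\sum_m\lambda_mm=(\sum_M\sqrt m)^2\ge k^2C/2$.

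Taking the residue at $t=-m$ gives
$$|\lambda_m|=\prod_{m'\in M\setminus\{m\}}\frac{(\sqrt m+\sqrt{m'})^2}{|m-m'|},$$
and therefore
$$\sum_m|\lambda_m|\le\sum_{j=0}^{k-1}\frac{(4C/d)^{k-1}}{j!\,(k-1-j)!}\le\frac{(32k)^{k-1}}{(k-1)!}\le87^k .$$
By (2), $\operatorname{cost}(G)\ge k^2C/2-2\varepsilon C\,87^k$.

Take $k=\lfloor\min\{C/2,\log_{87}(1/(8\varepsilon))\}\rfloor$. If $k\ge1$, the cost is at least $k^2C/4$, and $k=\Omega(\min\{C,\log(1/\varepsilon)\})$. Otherwise $\min\{C,\log(1/\varepsilon)\}=O(1)$, and the bound $\operatorname{cost}(G)\ge|G(C)-G(0)|\ge C/2$ suffices. ∎

### A.7 Proof of Proposition 5.3

The lower bound is $\operatorname{osc}F_w=C\operatorname{osc}(w)$.

For the upper bound, use one head for each position $i\le C$. Give position $i$ importance $2\beta$, [CLS] importance $\beta$, and all other positions importance $0$. Give each word $\tau$ the value $w_\tau$ and [CLS] the value $0$. As $\beta\to\infty$, the head returns the weight of the word at position $i$ if there is one, and $0$ otherwise. The sum of these heads costs $C\operatorname{osc}(w)$ and converges to $F_w$. The limit argument of Appendix A.1 completes the proof, both for unrestricted heads and for the restricted family in the statement. ∎
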